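# Safety in Lipschitz policy learning costs a factor of two in resolution in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe learning algorithm CoLSafe smooths measurements of $L$-Lipschitz functions with a bandwidth $\lambda$ and guarantees a $2\beta$-optimal policy if $\beta>L\lambda$. We show that this condition is a worst-case limit for every safe algorithm. Consider finite parameter sets of arbitrary dimension whose $\lambda$-packing number is at most $P$, where $P\ge6$. The smallest $\beta$ that $T\ge P$ safe experiments with noise level $\sigma$ can guarantee on all of them is $L\lambda$ plus a term of order $\sigma\sqrt{P/T}$. The first term is exact, and the second is tight up to a logarithmic factor for constraints of fixed dimension. If unsafe experiments are allowed, the first term is $L\lambda/2$. In dimension $d\ge3$ and without noise, safety multiplies the worst-case number of experiments over finite subsets of a large cube by $2^d$, up to a factor polynomial in $d$.

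## I. Introduction

Tuning a controller on hardware requires experiments that are both safe and few. SafeOpt [2], [3] keeps them safe by growing a set of certified policy parameters from a safe seed. Baumann, Kowalczyk, Rojas, Tiels, and Wachel [1] obtain similar guarantees with the much cheaper Nadaraya-Watson estimator. Their algorithm, CoLSafe, returns parameters whose reward is within $2\beta$ of the safely reachable optimum. Up to logarithms and constants in the second term, their analysis gives

$$\beta=L\lambda+\sigma/\sqrt N, \tag{1}$$

where $N$ is the number of experiments within a bandwidth $\lambda$ of each relevant parameter.

The term $L\lambda$ enters (1) as the bias of a simple estimator, and it appears wasteful. Noise-free samples at resolution $\lambda$ locate the maximum value of an $L$-Lipschitz function to within $L\lambda$, which corresponds to $\beta=L\lambda/2$. Sampling twice as finely takes $2^d$ times as many experiments, so one would like a better algorithm to remove this factor.

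In this paper, we prove that no algorithm can remove it on general parameter sets.

- Over finite sets with a given packing number and unrestricted dimension, (1) is optimal, including the constant in front of $L\lambda$. Tolerating constraint violations of size $v\le L\lambda$ lowers this term by exactly $v/2$ (Theorems 1 and 2).
- For large $d$, there are finite sets in $\mathbb R^d$ on which 13 noise-free experiments suffice if they may be unsafe, while safe algorithms need exponentially many in $d$ (Corollary 1).
- Over finite subsets of a large cube and without noise, the worst-case price of safety is $2^d$ up to a polynomial factor (Theorem 3).

The lower bounds need only one scalar constraint. Their parameter sets are far from convex, and the unbounded gap does not occur on convex sets (Proposition 1).

## II. Related work

SafeOpt was introduced in [2] and extended to several constraints in [3]. CoLSafe originates in [4]. The analysis in [1] bounds its running time by $n^*+N|\mathcal A|$ iterations, where $\mathcal A$ is the parameter set and $n^*$ is the time at which the safe set stops growing. Its extension to Markov decision processes [5] keeps the condition $\beta>L\lambda$. Safety certificates that use only Lipschitz and noise bounds appear in [6]. Sample bounds independent of the discretization are proved for Gaussian processes in [7]. These are all guarantees for particular algorithms.

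Lower bounds are known for best-arm identification under safety constraints [9] and for unknown linear constraints [10]. Safe learning is also known to be impossible when the safe set cannot be expanded [11]. In our problems, the optimum is safely reachable, and the question is what reaching it costs. For Lipschitz optimization without constraints, sharp bounds are given in [12], [13]. We know of no earlier result that identifies the resolution required for safe optimization or determines the exponential rate of the resulting price of safety.

Theorem 1 adapts the arguments of [1], [3] to a repeated-sampling scheme like the one in [8, App. C.1]. We include it as a benchmark. Our contribution is the lower bounds. They use the standard change-of-measure method [14] and the Johnson-Lindenstrauss lemma [16]. Hiding a path from a query algorithm is an idea familiar from local search [15].

## III. Problem setting

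We adopt the setting of [1] and write $\beta$ for its $\bar\beta$. Policy parameters lie in a known compact set $\mathcal A\subset\mathbb R^d$, which is finite in all our lower bounds. The reward $f:\mathcal A\to\mathbb R$ and the constraint functions $g_i:\mathcal A\to\mathbb R^{m_i}$, $i=1,\dots,q$, are unknown. Let $m=\max_i m_i$. For known thresholds $c_i>0$, the *margins* are

$$s_i(a)=\|g_i(a)\|-c_i,$$

where the norm is Euclidean. A point is *safe* if all its margins are nonnegative.

**Assumption 1.** A finite nonempty set $S_0\subseteq\mathcal A$ of safe points is known.

**Assumption 2.** An experiment at $a$ returns $f(a)$ and all $g_i(a)$ with additive, conditionally $\sigma^2$-sub-Gaussian noise. We allow $\sigma=0$.

**Assumption 3.** The functions $f$ and $g_i$ are $L$-Lipschitz for a known $L>0$.

For $\beta>0$, define

$$R_\beta(S)=S\cup\bigcap_{i}\bigl\{a\in\mathcal A:\ \exists a'\in S,\ s_i(a')-2\beta-L\|a-a'\|\ge0\bigr\}.$$

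Points of $\bar R_\beta(S_0)=\bigcup_nR_\beta^n(S_0)$ are called *reachable*.

Fix $0<\delta<1/4$ and put $\ell=\ln(1/(4\delta))$. Let $v$ be a tolerance, with $0\le v<\min_ic_i$ or $v=\infty$. A possibly randomized algorithm is *correct* if, on every problem satisfying the assumptions, the following hold with probability at least $1-\delta$:

1. Every experiment has all margins at least $-v$.
2. The output $\hat a$ is safe, and $f(\hat a)\ge f(a)-2\beta$ for every reachable $a$.

Let $T_v(\mathcal A,S_0)$ be the smallest $T$ such that some correct algorithm never makes more than $T$ experiments. This number is nonincreasing in $\beta$.

**Remark 1.** The case $v=0$ is the guarantee of CoLSafe. The case $v=\infty$ asks for the same output but allows arbitrary experiments. Thus, $T_0/T_\infty$ is the price of exploring safely.

The *packing number* $P_\lambda(\mathcal A)$ is the largest number of points of $\mathcal A$ with pairwise distances greater than $\lambda>0$. We study

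$$T_v^*(P)=\sup\bigl\{T_v(\mathcal A,S_0):\ d\ge1,\ \mathcal A\subset\mathbb R^d\text{ finite},\ \varnothing\ne S_0\subseteq\mathcal A,\ P_\lambda(\mathcal A)\le P\bigr\}.$$

## IV. Limits of safe and optimal policy learning

We first give an upper bound, then show that it is sharp, and finally fix the dimension. All proofs are in Sec. VII. The critical accuracy is

$$\beta_v=L\lambda-\tfrac12\min\{v,L\lambda\},$$

so that $\beta_0=L\lambda$ and $\beta_\infty=L\lambda/2$.

### A. The algorithm

Algorithm 1 is a simplified CoLSafe. Its sample sites are more than $\lambda$ apart, so the average at a site is the Nadaraya-Watson estimate there. Define $N(\gamma,P)=1$ if $\sigma=0$, and otherwise

$$N(\gamma,P)=\left\lceil\frac{4\sigma^2}{\gamma^2}\ln\frac{2^{m/2}(q+1)P}{\delta}\right\rceil .$$

> **Algorithm 1.** Let $\gamma=\beta-\beta_v$. Start with $Z=\varnothing$ and $S=S_0$.
>
> While some point of $S$ is farther than $\lambda$ from every point of $Z$:
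>
> 1. Add such a point $z$ to $Z$, taking it from $S_0$ if possible.
> 2. Average $N(\gamma,P)$ measurements at $z$ to obtain $\hat f(z)$ and $\hat g_i(z)$. Put $\hat s_i(z)=\|\hat g_i(z)\|-c_i$.
> 3. Set $S=S_0\cup\bigcap_i\bigcup_{z'\in Z}\{a\in\mathcal A:\hat s_i(z')-\gamma-L\|a-z'\|\ge-v\}$.
>
> Call $z\in Z$ *eligible* if $z\in S_0$ or $\min_i\hat s_i(z)\ge\gamma$. Return an eligible site with the largest $\hat f$.

**Theorem 1.** Let $P_\lambda(\mathcal A)\le P$. If $\beta>\beta_v$, or if $\beta=\beta_v$ and $\sigma=0$, then Algorithm 1 is correct and

$$T_v(\mathcal A,S_0)\le P\,N(\beta-\beta_v,P).$$

### B. A sharp threshold

Our main result shows that both the threshold $\beta_v$ and the quadratic blow-up near it are unavoidable.

**Theorem 2.** Let $P\ge6$ be an integer.

1. If $\beta<\beta_v$, then $T_v^*(P)=\infty$, even for $\sigma=0$.
2. If $v\le L\lambda$ and $\beta>\beta_v$, then
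$$T_v^*(P)\ge\frac P{300}\max\left\{1,\frac{\sigma^2\ell}{(\beta-\beta_v)^2}\right\}.$$
3. If $v\le L\lambda$, $\beta=\beta_v$, and $\sigma>0$, then $T_v^*(P)=\infty$.

Statements 1 and 2 also hold with the supremum restricted to single-point seeds, provided that $P\ge13\max\{2,\sqrt{L\lambda/|\beta-\beta_v|}\}$.

To see where the constant comes from, take $v=0$ and $\beta$ slightly below $L\lambda$. Let $\mathcal A$ consist of many long, winding lanes that lead to a common target. The lanes are almost $\lambda$ apart, yet they fit together into a few sets of diameter $\lambda$.

Suppose that every measured margin is about $\beta$. Lipschitz continuity then allows the margin on an unvisited lane to be negative, so a jump to the middle of that lane is not safe. It also allows that margin to exceed $2\beta$, so the target may be reachable and cannot be ignored. The algorithm must either test the entrances of many lanes or walk along an entire lane. Both tasks can be made arbitrarily long.

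The dimension needed for this effect is only logarithmic in the number of experiments.

**Corollary 1.** Let $\beta<L\lambda$. There are $P$, $d_0$, and $\alpha>0$, depending only on $\beta/(L\lambda)$, with the following property. For every $d\ge d_0$, some finite $\mathcal A\subset\mathbb R^d$ with a single-point seed satisfies

$$P_\lambda(\mathcal A)\le P,\qquad T_0(\mathcal A,S_0)\ge e^{\alpha d}.$$

For $\lambda=2\beta/L$, one can take $P=13$. In that case, $T_\infty(\mathcal A,S_0)\le13$ if $\sigma=0$.

### C. The price of safety in fixed dimension

We now determine the base of the exponential when the parameters are confined to a large cube $X_R=[0,R]^d$. Let $W_v(R)$ be the supremum of $T_v(\mathcal A,S_0)$ over finite $\mathcal A\subset X_R$ and single-point seeds.

**Theorem 3.** There is an absolute constant $\alpha>0$ such that, for every $d\ge3$ and all sufficiently large $LR/\beta$ (depending only on $d$),

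$$W_0(R)\ge\frac{\alpha}{d^2\ln d}\,P_{\beta/L}(X_R)\max\left\{1,\frac{\sigma^2\ell}{\beta^2}\right\}. \tag{2}$$

If, in addition, $\sigma=0$, then

$$\frac{\alpha}{2d^2\ln d}\,2^d\le\frac{W_0(R)}{W_\infty(R)}\le8\cdot2^d. \tag{3}$$

**Remark 2.** The packing numbers of a large cube depend on the optimal sphere packing density, which is unknown in high dimensions. Our construction starts from an optimal packing, so this density cancels in (3).

## V. Evaluation

We compare the bounds analytically. Without noise, Theorems 1 and 2 and Lemma 2 below give the following worst-case numbers of experiments for $P\ge6$.

| Accuracy | Safe experiments, $T_0^*(P)$ | Arbitrary experiments, $T_\infty^*(P)$ |
|---|---|---|
| $\beta<L\lambda/2$ | $\infty$ | $\infty$ |
| $L\lambda/2\le\beta<L\lambda$ | $\infty$ | $\Theta(P)$ |
| $\beta\ge L\lambda$ | $\Theta(P)$ | $\Theta(P)$ |

With noise, fix a budget $T\ge P\ge6$, and let $\beta^*$ be the infimum of all $\beta$ with $T_0^*(P)\le T$. The same theorems yield

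$$L\lambda+\sigma\sqrt{\frac{P\ell}{300\,T}}\ \le\ \beta^*\ \le\ L\lambda+\sigma\sqrt{\frac{8P}{T}\ln\frac{2^{m/2}(q+1)P}{\delta}}.$$

This is (1) with $N=T/P$. The lower bound allows unlimited computation. Hence, in this worst case, a more expensive estimator cannot reduce the term $L\lambda$.

On convex sets, the cost of safe learning is bounded independently of the dimension for every $\beta>L\lambda/2$.

**Proposition 1.** Let $\mathcal A$ be compact and convex, with a single-point seed and $P_\lambda(\mathcal A)\le P$. If $\gamma=\beta-L\lambda/2>0$, then

$$T_0(\mathcal A,S_0)\le P'N(\gamma/2,P'),\qquad P'=P(1+4L\lambda/\gamma)^P .$$

This bound is crude, but it shows that Corollary 1 has no analog on convex sets for $\beta>L\lambda/2$.

## VI. Conclusion

The bandwidth condition of CoLSafe is the exact worst-case threshold for safe Lipschitz optimization on general parameter sets. Safety doubles the required resolution. On finite subsets of a large cube, this multiplies the worst-case number of noise-free experiments by $2^d$, up to a polynomial factor.

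A logarithmic gap remains between Theorems 1 and 2 for fixed $m$, as does a gap of order $d^2\ln d$ in (3). Our results do not say that a full regular grid is equally hard. They show that any improvement of the condition must use more about the parameter set than its $\lambda$-packing number, or more about the functions than their Lipschitz constant.

## VII. Proofs

### A. Proof of Theorem 1

The sites are more than $\lambda$ apart, so there are at most $P$ of them. This bounds the number of experiments.

Let $\sigma>0$, and let $\bar\omega$ be the average of the $N$ noise vectors for one function at one site. Then $\mathbb E\,e^{u^\top\bar\omega}\le e^{\sigma^2\|u\|^2/(2N)}$ for every $u$. Substituting $u=\sqrt{N/(2\sigma^2)}\,G$ for an independent standard Gaussian vector $G$ and averaging gives

$$\mathbb E\,e^{N\|\bar\omega\|^2/(4\sigma^2)}\le\mathbb E\,e^{\|G\|^2/4}\le2^{m/2}.$$

By Markov's inequality and a union bound, all $\hat f(z)$ and $\hat s_i(z)$ have error at most $\gamma$ with probability at least $1-\delta$. For $\sigma=0$, this always holds. We work on this event.

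*1) Safety.* By Lipschitz continuity, every point of $S$ has margins at least $-v$. Every eligible site is safe.

*2) Exploration.* The definition of $\beta_v$ gives

$$2\beta\ge2L\lambda+2\gamma-v,\qquad 2\beta\ge L\lambda+2\gamma. \tag{4}$$

At termination, every $a'\in S$ has a site $z$ within distance $\lambda$. If $s_i(a')-2\beta-L\|a-a'\|\ge0$, then

$$\hat s_i(z)-\gamma-L\|a-z\|\ge s_i(a')-2L\lambda-2\gamma-L\|a-a'\|\ge-v.$$

Thus $R_\beta(S)=S$, and $S$ contains all reachable points.

*3) Optimality.* Let $a$ be reachable. If $a\in S_0$, a site in $S_0$ lies within $\lambda$ of $a$, because seed points are chosen first. Otherwise, $s_i(a)\ge2\beta$ for all $i$. A site $z$ within $\lambda$ of $a$ then has $\hat s_i(z)\ge2\beta-L\lambda-\gamma\ge\gamma$. In both cases, an eligible site $z$ lies within $\lambda$ of $a$. By (4),

$$f(\hat a)\ge f(z)-2\gamma\ge f(a)-L\lambda-2\gamma\ge f(a)-2\beta.\qquad\blacksquare$$

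### B. Tools for the lower bounds

In Secs. VII-B to VII-E, we scale so that $L=1$. The set $\mathcal A$ is finite, and all noise coordinates are independent $\mathcal N(0,\sigma^2)$ variables.

We specify a problem by 1-Lipschitz functions $(f,s)$ and set $g_1=\max\{0,c_1+s\}\,e$ for a fixed unit vector $e$. The resulting margin is $\max\{s,-c_1\}$. For finite $v$, it is below $-v$ exactly where $s$ is. The truncation does not affect safety or reachability and does not increase differences between problems, so we work with $s$ directly. Any further constraints are constant, with margins large enough to play no role.

A run *selects* a point if it experiments there or outputs it. For $U\subseteq\mathcal A$, the *stopped run* ends when a point of $U$ is first selected, before any measurement there is received.

**Lemma 1.** Consider two problems, numbered 0 and 1. Suppose that their mean observations differ in norm by at most $\psi(a)$ at each $a\notin U$, and put $\psi=0$ on $U$. Let $\mu(a)$ be the expected number of experiments at $a$ in problem 0. If an event $J$ of the stopped run has $\mathbb P_0(J)\ge1/2$ and $\mathbb P_1(J)\le\delta$, then

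$$\sum_{a:\psi(a)>0}\mu(a)\ge\frac14,\qquad\sum_a\mu(a)\psi(a)^2\ge\sigma^2\ell. \tag{5}$$

*Proof.* Use the same noise and randomization in both problems. The stopped runs agree unless run 0 experiments at a point with $\psi>0$. That event therefore has probability at least $1/2-\delta\ge1/4$, which proves the first inequality.

The second is trivial for $\sigma=0$. Otherwise, the chain rule bounds the relative entropy of stopped run 0 with respect to stopped run 1 by $\sum_a\mu(a)\psi(a)^2/(2\sigma^2)$. By data processing, this relative entropy is at least

$$\mathbb P_0(J)\ln\frac1{\mathbb P_1(J)}-\ln2\ge\frac\ell2.\qquad\blacksquare$$

The next bound is standard and does not use safety.

**Lemma 2.** If $\mathcal A$ consists of $n\ge2$ points with pairwise distances greater than $2\beta$, then, for every seed and every $v$,

$$T_v(\mathcal A,S_0)\ge(n-1)\max\left\{\frac14,\frac{\sigma^2\ell}{9\beta^2}\right\}.$$

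*Proof.* Take a constant margin so large that all points are reachable. In problem 0, let $f=0$. At least $n-1$ points $b$ satisfy $\mathbb P_0(\hat a\ne b)\ge1/2$.

For such a point, define problem 1 by raising $f(b)$ to the minimum of $3\beta$ and the smallest pairwise distance. Then $b$ is the only correct output. Apply Lemma 1 with $U=\varnothing$ and $J=\{\hat a\ne b\}$, and sum over these points. $\blacksquare$

We now introduce the construction that uses safety. Let $v<\infty$, $\tau>0$, and $0<r\le2\beta$. Put

$$h=2\beta+\tau-r,\qquad\rho=h+\tau+v.$$

Fix a 1-Lipschitz function $\phi$. The *baseline problem* has reward $0$ and margin $s^0=\max\{h,\phi\}>0$. A *trap* is a pair $(\Gamma,U)$ with the following properties.

- **(T1)** $\Gamma$ is a sequence in $\mathcal A$ with steps of length at most $\tau$. Its first point is reachable in the baseline problem.
- **(T2)** $U\subseteq\mathcal A$ contains every point of $\mathcal A$ within distance $2\beta$ of the last point $b$ of $\Gamma$.
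- **(T3)** $\operatorname{dist}(S_0,U)\ge\tau+v$, and $\phi\le-\tau-v$ on $U$.

Given a trap, put $\psi=0$ on $U$. Elsewhere, put

$$\psi(a)=\max\{0,\ r-\operatorname{dist}(a,\Gamma),\ \rho-\operatorname{dist}(a,U)\}. \tag{6}$$

**Lemma 3.** Suppose that a correct algorithm makes at most $T$ experiments. Then, for every probability distribution on traps,

$$T\max_a\Pr[\psi(a)>0]\ge\frac14,\qquad T\max_a\mathbb E[\psi(a)^2]\ge\sigma^2\ell.$$

*Proof.* Fix a trap, and let $J$ be the event that a point of $U$ is selected. We construct one problem in which $J$ is required and one in which it is forbidden.

By (T2) and finiteness, there is $u>2\beta$ such that $f^+(a)=\max\{0,u-\|a-b\|\}$ vanishes outside $U$. Let

$$s^+=\max\{s^0,\ 2\beta+\tau-\operatorname{dist}(\cdot,\Gamma)\}.$$

Since $s^+\ge s^0$, the first point of $\Gamma$ remains reachable. Since $s^+\ge2\beta+\tau$ on $\Gamma$, the point $b$ is reachable too. A correct output for $(f^+,s^+)$ thus has positive reward and lies in $U$. Hence $\mathbb P_+(J^c)\le\delta$. Moreover,

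$$0\le s^+-s^0\le\max\{0,r-\operatorname{dist}(\cdot,\Gamma)\}.$$

Next, let $f^-=0$ and

$$s^-=\min\{s^0,\ \operatorname{dist}(\cdot,U)-\tau-v\}.$$

By (T3), the seed is safe. On $U$, we have $s^-<-v$, so $\mathbb P_-(J)\le\delta$. Condition (T3) also implies $\phi\le\operatorname{dist}(\cdot,U)-\tau-v$. Consequently,

$$s^0-s^-=\max\{0,\rho-\operatorname{dist}(\cdot,U)\}.$$

If $J$ has probability at least $1/2$ in the baseline problem, apply Lemma 1 to $J$ and $(f^-,s^-)$. Otherwise, apply it to $J^c$ and $(f^+,s^+)$. In both cases, (5) holds with the baseline counts $\mu$. These counts do not depend on the trap, and their sum is at most $T$. Averaging (5) over the trap completes the proof. $\blacksquare$

### C. Proof of Theorem 2

Scale so that $L=\lambda=1$. In steps 1 to 3, assume that

$$v\le1,\qquad\beta\ge\tfrac12,\qquad0<\gamma:=|\beta-\beta_v|\le\tfrac14 .$$

Put

$$r=1-\frac\gamma2,\qquad\tau=\frac\gamma4,\qquad\eta=\sqrt{1-r^2},\qquad w=\left\lceil\frac4{\tau^2}\right\rceil.$$

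Then $r\le2\beta$ and $\eta^2\ge15\gamma/16$. Since $2\beta_v+v=2$, we have $2\beta+v\le5/2$ and

$$\rho=\begin{cases}1-\gamma&\text{if }\beta<\beta_v,\\ 1+3\gamma&\text{if }\beta>\beta_v.\end{cases}$$

*1) The parameter set.* Fix integers $K,K_0,M\ge1$. Let $n=(K+K_0)Mw$ and $\kappa=\eta/(Mw)$. Take an orthonormal family consisting of $e_0$, vectors $e_{j,i}$ for $1\le j\le M$ and $0\le i<n$, and vectors $e_i$ for $n\le i<n+w$. Write $e_{j,i}=e_i$ when $i\ge n$. *Lane* $j$ consists of the points

$$a_{j,t}=\kappa t\,e_0+\frac r{\sqrt{2w}}\sum_{i=t}^{t+w-1}e_{j,i},\qquad t=0,\dots,n.$$

We call $t$ the *level* of $a_{j,t}$. A step along a lane has squared length $r^2/w+\kappa^2\le1/w\le\tau^2/4$.

The lanes meet only in their common last point $a_{1,n}$. We append an *exit*, consisting of the points $a_{1,n}+ye_0$. Here, $y$ runs from $0$ to $3$ in $\lceil6/\tau\rceil$ equal steps. Exit points have level $n$. Let $\mathcal A$ be the union of the lanes and the exit.

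The component of any point orthogonal to $e_0$ has norm $r/\sqrt2$ and nonnegative coordinates. Two such components are therefore at most $r$ apart. They have disjoint supports, and are exactly $r$ apart, in each of the following cases:

- the levels of the two points differ by at least $w$;
- the points lie on different lanes, and one has level at most $n-w$.

Cut the lanes into $K+K_0$ slabs of width $\eta$ in the direction $e_0$. The lane points in one slab form a set of diameter at most $\sqrt{r^2+\eta^2}=1$. The exit splits into three sets of diameter at most $1$. Hence

$$P_1(\mathcal A)\le K+K_0+3. \tag{7}$$

*2) The traps.* Choose a lane $j$ uniformly. Independently, choose $t$ uniformly among the $KM$ multiples of $w$ in $(K_0Mw,n]$. Let $\Gamma$ be lane $j$ followed by the exit, and let $U$ consist of all points of level at least $t$. Condition (T2) holds because $2\beta<3$. We consider two choices of seed.

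- *A seed set.* Take $S_0=\{a_{1,0},\dots,a_{M,0}\}$, $K_0=2$, and $\phi\equiv-\tau-v$. Condition (T1) is immediate. Condition (T3) follows from $\operatorname{dist}(S_0,U)^2\ge r^2+4\eta^2=1+3\eta^2\ge(1+\tau)^2$.
- *A single point.* Take $S_0=\{a_{1,0}\}$, $K_0=\lceil4/\eta\rceil$, and $\phi(a)=2\beta+5/4-\|a-a_{1,0}\|$. All points within distance $5/4$ of the seed are reachable, which gives (T1). Since $\operatorname{dist}(S_0,U)\ge4\ge2\beta+v+5/4+\tau$, condition (T3) holds as well.

*3) The cost.* Fix $a\in\mathcal A$. Points of level $n$ always lie in $U$, so let $a=a_{j',t'}$ with $t'<n$. Call $a$ *exposed* if $j'=j$ or $0<t-t'<w$. This has probability at most $2/M$. We always have $\psi(a)\le2$.

If $a\notin U$ is not exposed, then $j'\ne j$ and $t'\le t-w\le n-w$. Step 1 gives

$$\operatorname{dist}(a,\Gamma)\ge r,\qquad\operatorname{dist}(a,U)^2\ge r^2+\kappa^2(t-t')^2. \tag{8}$$

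Suppose that $\beta<\beta_v$. Then $\rho\le r$, so $\psi(a)=0$ unless $a$ is exposed. Lemma 3 yields

$$T_v(\mathcal A,S_0)\ge M/8. \tag{9}$$

Suppose instead that $\beta>\beta_v$. If $a$ is not exposed, (8) gives $\psi(a)\le\rho-r=7\gamma/2$. Since $\rho^2-r^2\le10\gamma\le16\eta^2$, it also gives $\psi(a)=0$ unless $0<\kappa(t-t')<4\eta$. The $KM$ possible values of $\kappa t$ have spacing $\eta/M$, so the last event has probability at most $4/K$. Therefore,

$$\mathbb E[\psi(a)^2]\le\frac8M+\frac{49\gamma^2}K.$$

For $M\ge8K/\gamma^2$, Lemma 3 yields

$$T_v(\mathcal A,S_0)\ge\frac{K\sigma^2\ell}{50\gamma^2}. \tag{10}$$

*4) Completing the proof.* Take $K=P-K_0-3$, so that $P_1(\mathcal A)\le P$ by (7). For the seed set, $K=P-5\ge P/6$. For the single point, $K_0+3\le13/(2\sqrt\gamma)$, so $K\ge P/2$ whenever $P\ge13/\sqrt\gamma$.

For statement 1, first let $\beta<1/2$. The vertex set of a regular simplex with side $1$ has $P_1=1$ and can be arbitrarily large, so Lemma 2 proves the claim. Now let $1/2\le\beta<\beta_v$, which implies $v<1$. By monotonicity, we may replace $\beta$ by $\max\{\beta,\beta_v-1/4\}$. Then let $M\to\infty$ in (9).

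For statement 2, apply Lemma 2 to $P$ widely spaced points. This gives

$$T_v^*(P)\ge\frac{5P}6\max\left\{\frac14,\frac{\sigma^2\ell}{9\beta^2}\right\},$$

and in particular $T_v^*(P)\ge P/300$. If $\beta-\beta_v>1/4$, then $\beta\le5(\beta-\beta_v)$, and the same bound gives the noise term. Otherwise, the noise term follows from (10).

Statement 3 follows from statement 2 and monotonicity by letting the accuracy decrease to $\beta_v$. $\blacksquare$

### D. Proof of Corollary 1

Choose $\lambda'<\lambda$ with $3/4\le\beta/(L\lambda')<1$, and scale so that $L=\lambda'=1$. Use the preceding construction with $v=0$, $K=1$, and a single-point seed. It has $O(M^2)$ points, with a constant depending only on $\beta$.

Let $\xi=\min\{5/4,\lambda\}>1$. The Johnson-Lindenstrauss lemma [16] provides a constant $C(\xi)$ such that, for $d\ge C(\xi)\ln|\mathcal A|$, there is a map $\pi:\mathcal A\to\mathbb R^d$ with

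$$\|a-a'\|\le\|\pi(a)-\pi(a')\|\le\xi\|a-a'\|\qquad\text{for all }a,a'\in\mathcal A.$$

By (7), $P_\lambda(\pi(\mathcal A))\le K_0+4$.

Transfer all problems in the proof of Lemma 3 to $\pi(\mathcal A)$. They remain 1-Lipschitz, and their measurements and safe points are unchanged. The lane entrances remain within $5/4$ of the seed, and the steps of $\Gamma$ remain at most $\tau$. Thus, $b$ is still reachable in $(f^+,s^+)$, and (9) holds for $\pi(\mathcal A)$. For small enough $\alpha>0$ and large $d$, we can take $M=\lceil8e^{\alpha d}\rceil$.

If $\lambda=2\beta/L$, choose $\beta/(L\lambda')=3/4$. Then $\eta=\sqrt{15}/8$ and $K_0=9$, so the packing number is at most $13$. The bound on $T_\infty$ follows from Theorem 1. $\blacksquare$

### E. Proof of Theorem 3

Scale so that $L=\beta=1$. Take $v=0$, $\tau=1/d$, and $r=1+1/d$. Then $\rho=r$. Write $P=P_1(X_R)$.

We fill the cube with planar trees that are at least $r$ apart. Their branches double in length at each merger, which makes searching for a hidden path equally expensive at every height.

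*1) A dense set of planes.* For large $R$, the cube can be covered by at most $4dR^d/d^{d-2}$ boxes with side lengths $1/\sqrt{2d},1/\sqrt{2d},d,\dots,d$. One of them contains

$$n\ge\frac{P\,d^{d-2}}{4dR^d} \tag{11}$$

points of a maximum packing. After deleting their first two coordinates, these points have squared distances greater than $1-1/d$.

For $d\ge3$, we have $(1+2/d)^2(1-1/d)\ge r^2$. Scaling by $1+2/d$ and translating therefore gives points $z_1,\dots,z_n\in[0,d+2]^{d-2}$ with pairwise distances at least $r$.

Let $k=\max\{1,\lceil\log_2n\rceil\}$. A subcube of side $1/\sqrt d$ contains at most one $z_p$. Thus, $n\le\lceil(d+2)\sqrt d\rceil^{d-2}$ and $k=O(d\ln d)$, uniformly in $R$.

*2) The trees.* We write $(x,y)$ for the point $(4x,4y)$ of the plane. A *link* is a segment between adjacent points with integer $x$ and $y$. Links have length $4$, and disjoint links are at least $4$ apart.

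Draw a complete binary tree as follows. For $0\le j\le k$ and $0\le i<2^{k-j}$, place node $(j,i)$ at

$$\bigl((2i+1)2^j+1,\ j+1\bigr).$$

For $j<k$, join it to its parent $(j+1,\lfloor i/2\rfloor)$ by one upward link followed by $2^j$ horizontal links. The horizontal segments of different parents are disjoint, so the drawing is a tree. Its $2^k$ *leaves* are the nodes with $j=0$.

For $1\le p\le n$, obtain $\mathcal T_p$ by adding a tail. The tail goes one link up from the root, horizontally to $x=p+1$, and one link up to its *tip* $(p+1,k+3)$.

A *cell* is a box whose first two coordinates range over $0\le x\le2^{k+1}$ and $0\le y\le k+5$, and whose other coordinates range over $[0,d+6]$. Place the $n$ trees $\mathcal T_p\times\{z_p\}$ in this cell. Tile space with translates of the cell, and keep the $Q$ cells contained in $X_R$. Distinct trees are at least $r$ apart, and each tip is at least $4$ from every other tree.

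A cell has volume $32\cdot2^k(k+5)(d+6)^{d-2}$. For large $R$, the cells fill at least half of the cube. With (11) and $(d/(d+6))^{d-2}\ge e^{-6}$, we obtain

$$Qn2^k\ge\frac{e^{-6}P}{256\,d(k+5)}. \tag{12}$$

*3) The parameter set.* Let $H$ consist of the points of $X_R$ with $x=0$ or $y\in(k+5)\mathbb Z$. This set is compact, connected, and at least $4$ from every tree. Choose a finite $E\subset H$ that contains the point directly below each leaf and is connected by steps of length at most $1$.

Let $\mathcal A$ consist of $E$ and the points that divide every link of every tree into steps of length $\tau$, endpoints included. The seed is one point of $E$. Put $\phi=6-\operatorname{dist}(\cdot,H)$. The baseline margin on $E$ is $6=2\beta+4$. Hence all of $E$ and all leaves are reachable in the baseline problem.

*4) The traps.* Choose one of the $Qn$ trees and one of its leaves uniformly. Let $\Gamma$ be the path from this leaf to the tip. For each $j<k$, the node of $\Gamma$ with first index $j$ has a sibling. Choose uniformly one of the $2^j$ horizontal links joining that sibling to its parent.

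Call these $k$ links and the first link of $\Gamma$ *cut*. Delete their interiors, and let $U$ consist of the points of $\mathcal A$ in the component that contains the tip.

Conditions (T1) and (T2) hold by construction. Within its cell, $U$ has $x\ge2$ and $2\le y\le k+3$. Thus $\operatorname{dist}(U,H)\ge8$, which gives (T3).

*5) The cost.* Suppose that $\psi(a)>0$. By (6), the point $a$ lies outside $U$ and at distance less than $r$ from $\Gamma\cup U$. It therefore belongs to the chosen tree. Since $r<4$, it lies on a link that meets a link of $\Gamma\cup U$. Every such link has an endpoint in $U$, so it is either part of the component of the tip or cut. Hence $a$ lies on a cut link.

A link at a leaf is cut with probability $1/(Qn2^k)$. A horizontal link joining node $(j,i)$ to its parent is cut with probability

$$\frac1{Qn}\cdot\frac{2^j}{2^k}\cdot\frac1{2^j}=\frac1{Qn2^k}.$$

No other link is ever cut. Each point lies on at most three links, so $\Pr[\psi(a)>0]\le3/(Qn2^k)$. Since $\psi\le2$, Lemma 3 gives

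$$T_0(\mathcal A,S_0)\ge\frac{Qn2^k}{12}\max\{1,\sigma^2\ell\}.$$

Together with (12) and $k=O(d\ln d)$, this proves (2).

*6) The ratio.* Let $\sigma=0$. For large $R$, Theorem 1 and Lemma 2 give

$$W_0(R)\le P_1(X_R),\qquad\tfrac18P_2(X_R)\le W_\infty(R)\le P_2(X_R).$$

By scaling, $P_2(X_R)=P_1(X_{R/2})$. Placing smaller cubes in the corners of $X_R$ shows that

$$2^dP_1(X_{R/2-1})\le P_1(X_R)\le2^dP_1(X_{R/2}).$$

For fixed $d$, the number $P_1(X_{R/2})$ is of order $R^d$ and exceeds $P_1(X_{R/2-1})$ by $O(R^{d-1})$. Hence $2^{d-1}\le P_1(X_R)/P_2(X_R)\le2^d$ for large $R$. Combining these bounds with (2) proves (3). $\blacksquare$

### F. Proof of Proposition 1

Extend the seed to a maximal set $Z\subset\mathcal A$ with pairwise distances greater than $\lambda$. Let $C\subseteq\mathcal A$ be its convex hull, and let $\pi$ be the nearest-point projection onto $C$. This map is 1-Lipschitz, fixes the seed, and moves each point of $\mathcal A$ by at most $\lambda$. Since $2\beta=L\lambda+2\gamma$,

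$$s_i(\pi(a'))-2\gamma-L\|\pi(a)-\pi(a')\|\ge s_i(a')-2\beta-L\|a-a'\|.$$

By induction, $\pi$ maps every point reachable in $\mathcal A$ at accuracy $\beta$ to a point reachable in $C$ at accuracy $\gamma$.

The set $C$ has affine dimension less than $P$ and is covered by at most $P$ balls of radius $\lambda$. A volume comparison in its affine hull gives $P_{\gamma/(2L)}(C)\le P'$.

Apply Theorem 1 on $C$ with $v=0$, accuracy $\gamma$, and bandwidth $\gamma/(2L)$. This takes at most $P'N(\gamma/2,P')$ experiments. With probability at least $1-\delta$, the experiments and the output are safe, and every $a\in\bar R_\beta(S_0)$ satisfies

$$f(\hat a)\ge f(\pi(a))-2\gamma\ge f(a)-2\beta.\qquad\blacksquare$$
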